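# Hierarchical Structures in Generalized Disjunctive Programming: The Exponential Cost of Removing a Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical decisions can be modeled in Generalized Disjunctive Programming (GDP) with nested disjunctions, or with single-level disjunctions linked by logic constraints. Perez and Grossmann proved that the hull relaxation of a nested model is at least as tight as that of its standard single-level equivalent. This work compares nested models with *all* linear reformulations that have fewer levels, allowing arbitrary new Boolean variables, logic constraints, and cutting planes. For each fixed $d$, rewriting a linear model with $N$ disjuncts in $d$ levels, in the same continuous variables and without losing tightness, multiplies its size by $2^{\Theta(N^{1/d})}$ in the worst case. The lower bound already holds when just one level is removed. Polynomial size can be guaranteed if and only if $\Omega(\log N)$ levels are allowed. For a class of convex reformulations that includes all sequences of basic steps, we also show that $2^{\Omega(N^{1/d})}$ disjuncts and cuts are needed to come within any constant factor of a bound that the nested model gives exactly.

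## 1. Introduction

Design and planning problems often contain decisions that arise only after other decisions have been made. Generalized Disjunctive Programming (GDP) (Raman & Grossmann, 1994), which builds on disjunctive programming (Balas, 1985), offers two ways to treat such a hierarchy. The inner disjunctions can be extracted, given a slack disjunct, and linked to their parents by logic constraints (Vecchietti & Grossmann, 2000). Alternatively, the hull reformulation can be applied recursively to the nested model (van den Heever & Grossmann, 1999). Perez and Grossmann (2023, Theorem 1) prove that the second relaxation is contained in the first, which is that of their *Equivalent Single-Level GDP*.

That theorem concerns one particular single-level model, and such models can be strengthened in many ways. Basic steps give a hierarchy of tighter relaxations (Balas, 1985; Ruiz & Grossmann, 2012), and Lagrange multipliers bound the improvement from a given step (Papageorgiou & Trespalacios, 2018). A modeler can also add cuts, new Boolean variables, or entirely new disjunctions. The containment therefore leaves open whether nesting achieves anything that a better single-level model of similar size could not.

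The present work answers this question for every number of levels.

- Theorem 1 gives linear models with $d+1$ levels, $N$ disjuncts, and coefficients in $\{0,\pm1\}$ for which every equally tight linear $d$-level reformulation has size $2^{\Omega(N^{1/d})}$.
- Theorem 2 shows that, for a broad class of convex reformulations, the loss in the bound is an arbitrarily large factor unless the size is exponential.
- Theorem 3 gives a flattening procedure whose size matches the exponent in Theorem 1.

The closest lower bound known to us is that of Conforti et al. (2020), who show that compact formulations for the convex hull of two polytopes need many additional variables. It does not distinguish between levels, since single-level hull reformulations also have many additional variables. Fiorini et al. (2021) study the strength of recursive convex hulls and intersections guided by a Boolean formula. Valerdi (2024) and Bakaev et al. (2025) study depth for polytopes built from convex hulls and Minkowski sums, which is a different model. Trade-offs between depth and size are well known for algebraic formulas (Brent, 1974; Chillara et al., 2018; Fournier et al., 2023). They motivated our statements, and Theorem 3 adapts their depth-reduction technique. Their lower bounds do not apply directly, because a reformulation need not be an algebraic rearrangement of the original model.

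Section 2 defines the relaxations and the admissible reformulations. Section 3 introduces two hierarchical models and proves the three theorems. Section 4 gives examples, and Section 5 concludes.

## 2. Background: Nested GDP and Its Reformulations

We view a nested GDP $G$ as a tree of disjuncts. The root $0$ is a disjunct that is always selected and holds the global constraints. Each disjunct $v$ has convex constraints in $x$, which together with the finite variable bounds define a compact convex set $C_v$. It also has a possibly empty list $\mathcal D_v$ of disjunctions nested directly in it, each a nonempty set of disjuncts. The root is at level $0$, and the disjuncts nested directly in $v$ are one level below $v$. A classical GDP has one level.

A *selection* contains the root, exactly one disjunct of each $D\in\mathcal D_v$ when it contains $v$, and none when it does not. The binary vector $y$ holds the indicators $y_v$ and any further Boolean variables. Logic constraints are written as linear inequalities in $y$. The continuous relaxation of the hull reformulation is

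$$
\begin{aligned}
&u_0=x,\qquad y_0=1,\qquad 0\le y\le 1,\qquad y\text{ satisfies the logic constraints},\\
&\sum_{v'\in D}(u_{v'},y_{v'})=(u_v,y_v)\qquad \forall v,\ D\in\mathcal D_v,\\
&u_v\in y_vC_v\qquad\forall v,
\end{aligned}\tag{HR}
$$

where the last line means $u_v=0$ if $y_v=0$.

The *size* of a model is its number of disjuncts, including the root, plus its number of inequalities that involve a continuous variable, including bounds. An equation counts as two inequalities. Logic constraints and further Boolean variables are not counted, which only strengthens the lower bounds.

A *reformulation* $G'$ of $G$ is a model whose feasible set has the same projection onto $x$. We consider two classes.

**Linear reformulations.** Here $G'$ may have any Boolean variables and logic constraints, and $k\ge0$ bounded auxiliary continuous variables $w$. Each disjunct, including the root, may contain any linear inequalities in $(x,w,y)$. Cutting planes in these variables are thus allowed. In (HR), the whole vector $(x,w,y)$ is disaggregated. Disaggregating $y$ changes nothing if $y$ occurs only in the root, since $y_vy$ can then serve as the copy of $y$.

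**Selection-preserving reformulations.** Here $G'$ has the same continuous variables as $G$, and its Boolean variables include those of $G$. The sets $C_v$ are arbitrary compact convex sets, the logic is arbitrary, and global linear cuts in $(x,y)$ may be added. The one requirement is that each feasible selection $\omega$ of $G$ extends to a single binary vector $y^\omega$ that is feasible in $G'$ together with every $x$ feasible for $\omega$. This class contains the Equivalent Single-Level GDP and is closed under basic steps and valid cuts.

## 3. Number of Levels, Model Size, and Tightness

### 3.1. Two Hierarchical Models

Let $T$ be the complete $b$-ary tree of height $h\ge1$, with $b\ge2$. It has $n=b^h$ leaves and fewer than $2n$ nodes. Let $L_t$ be the set of leaves under node $t$, and let $\mathbf 1_A$ denote the indicator vector of a set $A$.

Both models have a two-term disjunction $D_t$ for each node $t$. Only the disjunction of the root of $T$ is at the top level. An internal node is either *pooled* (first disjunct) or *split* into its children (second disjunct). Each model has $h+1$ levels and fewer than $4n$ disjuncts.

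In the **Pooled Trading model** (*POOL*), each leaf $\ell$ is a site with variables $x_\ell=(\xi_\ell,\tau_\ell)\in[-1,1]^p\times[-1,1]$. These are its net purchases of $p$ materials and its payment. A pooled group trades only internally. A site on its own either *buys* or *sells*:

$$
D_t=\Big[\sum_{\ell\in L_t}x_\ell=0\Big]\vee\Big[D_{t'}\ \ \forall\text{ children }t'\text{ of }t\Big],\qquad
D_\ell=\begin{bmatrix}\xi_\ell\ge0\\ \tau_\ell=\sum_j\xi_{\ell j}\end{bmatrix}\vee\begin{bmatrix}\xi_\ell\le0\\ \tau_\ell=0\end{bmatrix}.\tag{POOL}
$$

For $A\subseteq\{1,\dots,p\}$, let $\gamma_A=(\mathbf 1_A,-1)$. The objective is to maximize $f_A(x)=\sum_\ell\gamma_A\cdot x_\ell$.

In the **Shared Capacity model** (*CAP*), each leaf is a product with flow $x_\ell\in[0,n]$, and $0<\varepsilon\le1$ is a parameter. A pooled group shares one unit. A product on its own needs a dedicated unit, whose indicator $Z_\ell$ has binary counterpart $z_\ell$:

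$$
D_t=\Big[\sum_{\ell\in L_t}x_\ell\le\varepsilon|L_t|\Big]\vee\Big[D_{t'}\ \ \forall\text{ children }t'\text{ of }t\Big],\qquad
D_\ell=\begin{bmatrix}Z_\ell\\x_\ell\le1\end{bmatrix}\vee\big[x_\ell=0\big].\tag{CAP}
$$

For a nonempty set $A$ of leaves, the objective is to maximize the profit $\pi_A=\sum_{\ell\in A}(x_\ell-z_\ell)$.

### 3.2. Tightness of Reformulations with Fewer Levels

Fix integers $1\le d\le h$, $1\le q\le b-1$, and $k\ge0$. Let $\varphi(g)=1+q+\dots+q^{g-1}$, with $\varphi(0)=0$, and define

$$
r=2(kd+1)(k+1)^{d+1},\qquad
E=\min\Big\{\sum_{i=1}^d\varphi(g_i):\ g\in\mathbb Z_{\ge0}^d,\ \sum_{i=1}^d g_i=h-d+1\Big\}.
$$

The basic case is $h=d$ and $k=0$, where $E=1$ and $r=2$.

*Theorem 1.* For every $A$, the maximum of $f_A$ is $0$ both in *POOL* and in its hull relaxation. Let $G'$ be a linear reformulation of *POOL* with at most $d$ levels and $k$ auxiliary continuous variables, whose hull relaxation also gives the bound $0$ for every $A$. Then $G'$ has

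$$
\text{at least }\ \frac{2^{p/r}}{2n}\ \text{ inequalities involving continuous variables, or at least }\ \frac1{2n}\binom bq^{E}\ \text{ disjuncts.}
$$

*Proof.* In the relaxation of *POOL*, the copy $u$ that is disaggregated by $D_t$ satisfies $\sum_{\ell\in L_t}\gamma_A\cdot u_\ell\le0$. Indeed, this inequality holds for both disjuncts of a leaf and for a pooled disjunct, and it follows by induction for a split disjunct. Thus $f_A\le0$, with equality at the feasible point $x=0$.

Suppose that $G'$ has $m<2^{p/r}/(2n)$ inequalities involving continuous variables. We construct multipliers that certify the bound for a suitable $A$. We then follow them down the levels of $G'$ to disjuncts that fix many decisions of *POOL*. Below, "disjunct" refers to $G'$ and "node" refers to $T$.

**Step 1: Choice of objective.** Divide the $x$-coefficients of each inequality of $G'$ into $n$ *blocks* in $\mathbb R^{p+1}$, one per leaf. For $\beta\in\mathbb R^{p+1}$, let $\kappa(\beta)$ be the least number of these $nm$ blocks whose span contains $\beta$. It is finite because of the variable bounds. It is also subadditive and invariant under nonzero scaling.

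A subspace of dimension at most $r$ projects injectively onto some set of at most $r$ coordinates, so it contains at most $2^r$ of the vectors $\gamma_A$. Hence at most $(2nm)^r<2^p$ sets $A$ have $\kappa(\gamma_A)\le r$. Fix $A$ with $\kappa(\gamma_A)>r$.

**Step 2: Witness points.** For each selection $\omega$ of *POOL*, let $F_\omega$ be the set of points $x$ feasible for $\omega$ with $f_A(x)=0$. It is convex and contains $0$. Its linear span $V_\omega$ contains:

- for each pooled node $t$, all vectors supported on $L_t$ whose blocks sum to zero;
- for each buying leaf, the vectors $(\mathbf 1_{\{j\}},1)$, $j\in A$, placed in its block;
- for each selling leaf, the vectors $(\mathbf 1_{\{j\}},0)$, $j\notin A$, placed in its block.

The $p$ vectors in the last two items span $\gamma_A^\perp$.

For each $x\in F_\omega$, choose a binary vector $y$ for which some $(x,w,y)$ is feasible in $G'$. Take $w$ to be a vertex of the polytope of such $w$. It is determined by $k$ tight inequalities with linearly independent $w$-coefficients. There are finitely many choices of $y$ and of these inequalities, and a convex set is not covered by finitely many proper affine subspaces of its affine hull. One choice therefore serves a finite set of points that affinely spans $V_\omega$.

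We obtain a binary vector $y^\omega$ and a finite set $W_\omega$ of feasible *witnesses* of the form $(x,M_\omega x+\text{const},y^\omega)$. All rows of $M_\omega$ lie in the span of the $x$-coefficient vectors of $k$ inequalities of $G'$. We say that $\omega$ *uses* $v$ if $y^\omega_v=1$.

**Step 3: Multipliers.** Consider the inequalities of $v$, including bounds, that are tight at every witness with $y_v=1$. Let $I_v$ be the set of their $(x,w)$-coefficient vectors.

Each witness gives a solution of (HR). Average these solutions over all witnesses of all selections. At the average, $f_A=0$, and each remaining inequality of $v$ holds strictly for the copy belonging to $v$. Suppose that vectors $\delta_v$ in $(x,w)$-space satisfy

$$
\delta_v\perp I_v\quad\forall v,\qquad \delta_v=\sum_{v'\in D}\delta_{v'}\quad\forall v,\ D\in\mathcal D_v.\tag{1}
$$

A small multiple of $(\delta_v)$, of either sign, can be added to the averaged copies without leaving (HR). No binary variable changes. Since $f_A\le0$ on (HR), we get $c_0\cdot\delta_0=0$, where $c_0=(\gamma_A,\dots,\gamma_A;0)$.

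The functional $c_0\cdot\delta_0$ is therefore a linear combination of the equations (1). Let $c_D$ be the vector of multipliers for the equation of $D$, and put $c_v=c_D$ for $v\in D$. Comparing the coefficients of $\delta_v$ gives

$$
c_v\in\operatorname{span}\mathcal M_v,\qquad\text{where }\ \mathcal M_v=I_v\cup\{c_D:D\in\mathcal D_v\}.\tag{2}
$$

If $\omega$ uses $v$, every vector in $\mathcal M_v$ defines a functional that is constant on $W_\omega$. For $I_v$ this holds by definition. For $c_D$ it follows by induction from the bottom level, applying (2) to the disjunct of $D$ that $\omega$ uses. Consequently,

$$
\alpha+M_\omega^{\mathsf T}\alpha'\perp V_\omega\qquad\text{if $\omega$ uses $v$ and }(\alpha;\alpha')\in\operatorname{span}\mathcal M_v.\tag{3}
$$

For $e=(\alpha;\alpha')$, we write $e_\ell$ for block $\ell$ of $\alpha$.

**Step 4: Rigid nodes.** An internal node is *rigid at $v$* if it is pooled in some selection that uses $v$. A leaf is *rigid at $v$* if it buys in some selection that uses $v$ and sells in another.

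A selection is *regular* if:

- the root of $T$ is split;
- each split node of height at least two has exactly $q$ split children;
- each split node of height one has exactly $q$ buying children.

A node is *open* in a selection if it is split, or if it is a leaf whose parent is split.

Let $\omega$ be a regular selection that uses $v$, and let $t$ be open in $\omega$ and rigid at $v$. We claim that, for all $\ell,\ell'\in L_t$,

$$
\kappa(e_\ell-e_{\ell'})\le2k\quad\forall e\in\mathcal M_v,\tag{4}
$$

$$
\dim\operatorname{span}\{e_\ell:e\in\mathcal M_v\}\le k+1.\tag{5}
$$

For a leaf, (4) is trivial. Otherwise, let $\omega'$ use $v$ and pool $t$. By (3), the vector $\alpha+M_{\omega'}^{\mathsf T}\alpha'$ has equal blocks on $L_t$. Thus $e_\ell-e_{\ell'}$ is a difference of two blocks of $M_{\omega'}^{\mathsf T}\alpha'$, each of which has $\kappa\le k$.

For (5), the vectors in $\operatorname{span}\mathcal M_v$ with $\alpha'=0$ form a subspace of codimension at most $k$. It suffices to show that their blocks on $L_t$ are multiples of $\gamma_A$. If $t$ is a leaf, apply (3) to a selection in which it buys and to one in which it sells. If $t$ is internal, the blocks on $L_t$ are equal, and $\omega$ has both a buying and a selling leaf in $L_t$. In both cases the block is orthogonal to $\gamma_A^\perp$, as required.

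**Step 5: Descent.** For $0\le i\le d$, put $r_i=2(k(d-i)+1)(k+1)^{d+1-i}$. Then $r_0=r$ and $r_i/(k+1)\ge2$. For $i<d$, we also have $r_i/(k+1)-2k\ge r_{i+1}$.

Fix a regular selection $\omega$. We construct pairs $(v_i,t_i)$ such that $v_i$ is at level $i$ and is used by $\omega$, the node $t_i$ is open in $\omega$ and rigid at $v_i$, and

$$
\kappa\big((c_{v_i})_\ell\big)\ge r_i\qquad\forall\ell\in L_{t_i}.\tag{6}
$$

Start with the roots of $G'$ and $T$. The latter is rigid at the former because some selection pools it, and (6) holds by Step 1.

Given $(v_i,t_i)$, fix $\ell\in L_{t_i}$. By (2), (5), and (6), some $e\in\mathcal M_{v_i}$ has $\kappa(e_\ell)\ge r_i/(k+1)\ge2$. Blocks of vectors in $I_{v_i}$ have $\kappa\le1$, so $e=c_D$ for some $D\in\mathcal D_{v_i}$. In particular, $i<d$. Let $v_{i+1}$ be the disjunct of $D$ used by $\omega$. By (4), all blocks of $c_{v_{i+1}}$ on $L_{t_i}$ have $\kappa\ge r_{i+1}$.

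If the subtree of $t_i$, including $t_i$, has a node that is open in $\omega$ and rigid at $v_{i+1}$, let $t_{i+1}$ be a highest such node and continue. Otherwise stop. The process stops at some index $J\le d-1$. We call $(v_{J+1},t_J)$ the *record* of $\omega$.

**Step 6: Counting.** A record determines $v_0,\dots,v_J$, which are the ancestors of $v_{J+1}$. It also determines $t_1,\dots,t_J$. Indeed, all ancestors of $t_J$ are open, so $t_i$ is the first node on the path from $t_{i-1}$ to $t_J$ that is rigid at $v_i$. Define

$$
g_i=\max\{\operatorname{height}(t_{i-1})-\operatorname{height}(t_i)-1,\ 0\}\quad(1\le i\le J),\qquad g_{J+1}=\operatorname{height}(t_J).
$$

These are at most $d$ numbers with sum at least $h-J\ge h-d+1$. Hence $\sum_i\varphi(g_i)\ge E$.

Let $t$ lie between $1$ and $g_i$ steps below $t_{i-1}$, and suppose that its parent is split in $\omega$. By construction, $t$ is not both open and rigid at $v_i$.

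- If $t$ is internal and split, it is open and hence not rigid at $v_i$. If it is pooled, it is rigid at $v_i$ because $\omega$ uses $v_i$.
- If $t$ is a leaf, it is open and hence not rigid at $v_i$. Only one of its two decisions occurs among the selections that use $v_i$.

In both cases, $v_i$ determines the decision at $t$. Working downward from $t_{i-1}$, the record therefore determines the $\varphi(g_i)$ split nodes in the top $g_i$ layers of that subtree, and the $q$ children chosen by each of them. For different $i$, these layers have disjoint heights.

Generate a random regular selection by assigning to every internal node an independent, uniformly random set of $q$ children. A given record prescribes at least $E$ of these sets, so it has probability at most $\binom bq^{-E}$. There must be at least $\binom bq^{E}$ records. Each disjunct occurs in fewer than $2n$ records, which gives the bound.

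*QED*

### 3.3. Size of the Relaxation Gap

Theorem 1 shows that a small reformulation loses tightness, but it does not measure the loss. For selection-preserving reformulations the loss is large, even when nonlinear convex disjuncts are allowed.

We use the convex distance inequality of Talagrand (1995, Theorem 4.1.1) in the following form. If $\mathcal Z\subseteq\{0,1\}^n$ is nonempty and $A$ is a uniformly random subset of $\{1,\dots,n\}$, then the Euclidean distance satisfies

$$
\mathbb E_A\exp\Big(\tfrac14\operatorname{dist}(\mathbf 1_A,\operatorname{conv}\mathcal Z)^2\Big)\le\frac{2^n}{|\mathcal Z|}.\tag{7}
$$

*Theorem 2.* Let $d\ge1$ and $\rho\ge1$, and consider *CAP* with $h=d$ and $\varepsilon=2^{-d-3}/\rho$. For every nonempty $A$, both the optimal profit and the bound from the nested hull relaxation equal $\varepsilon n$. Let $G'$ be a selection-preserving reformulation with at most $d$ levels and a total of $K$ disjuncts and cuts, where

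$$
K\le\frac1n\exp\Big(\frac{b}{2^{d+9}d^3\rho}\Big).\tag{8}
$$

Then, for some $A$, the bound from the hull relaxation of $G'$ is at least $\rho$ times the optimal profit.

*Proof.* In the nested relaxation, the copy $(u,y_v)$ disaggregated by $D_t$ satisfies

$$
\sum_{\ell\in A\cap L_t}(u_\ell-z_\ell)\le\varepsilon|L_t|\,y_v.\tag{9}
$$

For a leaf this follows from $u_\ell\le z_\ell$. For an internal node, add the capacity constraint of the pooled copy to (9) for the children. Thus $\pi_A\le\varepsilon n$, and pooling the root attains this value.

We now construct a relaxed solution of $G'$ with profit at least $2^{-d-3}n=\rho\varepsilon n$. Put $s=8d\ln(Kn)\ge1$. Condition (8) is equivalent to

$$
\varepsilon b\ge8d^2s.\tag{10}
$$

**Step 1: Fractional binary variables.** Assign independent fair bits to all nodes of $T$. The internal bits $\eta$ specify pooling or splitting, and the leaf bits specify installation. Bits below a pooled node are ignored. This defines a random selection $\omega$, whose feasible set we denote by $S_\omega$.

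Fix $\bar y=\mathbb E\,y^\omega$, which satisfies the logic constraints. Disjuncts with $\bar y_v=0$ receive zero copies and are discarded. For the others, let $\mathbb E_v$ and $\mathbb P_v$ denote conditioning on $y_v^\omega=1$.

Shrinking $C_v$ only tightens the relaxation, so we may take $C_v$ to be the convex hull of the sets $S_\omega$ with $y^\omega_v=1$. Using Minkowski sums, define

$$
R_v=C_v\cap\bigcap_{D\in\mathcal D_v}\ \sum_{v'\in D}\frac{\bar y_{v'}}{\bar y_v}R_{v'}.\tag{11}
$$

If $x\in R_0$, then $(x,\bar y)$ extends to a solution of (HR), apart from the cuts. All sets in (11) are convex. They are also *down-closed*, meaning that they are preserved when coordinates are decreased toward zero.

A leaf is *reached* if all its ancestors are split. For a set $A$ to be chosen, let $a(\eta)$ equal $3/4$ on the reached leaves of $A$ and $0$ elsewhere. Let $Q(\eta)$ be the set of nonnegative flows that are supported on the pooled groups and respect their capacities. Define $a_v=\mathbb E_v\,a(\eta)$ and the Minkowski average $Q_v=\mathbb E_v\,Q(\eta)$.

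For each $D\in\mathcal D_v$, both $a_v$ and $Q_v$ are the averages of their counterparts over $v'\in D$, with the weights in (11). Since $Q_v\subseteq C_v$, induction gives $Q_v\subseteq R_v$.

Call $v$ *common* if, at every step on the path from the root to $v$, the ratio of the child's $\bar y$ to the parent's is at least $1/(Kn)$. Such a disjunct has $\bar y_v\ge(Kn)^{-d}$.

**Step 2: Choice of objective.** Let $\mathcal Z_{v,\eta}$ be the set of leaf bit vectors that, together with $\eta$, give $y^\omega_v=1$. For each common $v$, define the score

$$
\theta_v(A)=\mathbb E_v\operatorname{dist}(\mathbf 1_A,\operatorname{conv}\mathcal Z_{v,\eta})^2.
$$

Jensen's inequality and (7) give

$$
\mathbb E_A\exp(\theta_v/4)\le\mathbb E_v\big[2^n/|\mathcal Z_{v,\eta}|\big]\le1/\bar y_v\le(Kn)^d.
$$

Write a cut as $\alpha\cdot x\le\psi(y)$, with $\psi$ affine. Replacing the negative entries of $\alpha$ by zero strengthens the cut. It remains valid on every $S_\omega\times\{y^\omega\}$, because $S_\omega$ is down-closed. If now $\alpha=0$, the cut holds at $\bar y$. Otherwise, scale it so that $\max_\ell\alpha_\ell=1$, and define its score

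$$
\theta_\alpha(A)=\tfrac34\sum_{\ell\in A}\alpha_\ell-\tfrac12\sum_\ell\alpha_\ell.
$$

Then $\mathbb E_A\exp(\theta_\alpha/4)=\prod_\ell\frac12\big(\exp(\alpha_\ell/16)+\exp(-\alpha_\ell/8)\big)\le1$. Here each factor is convex in $\alpha_\ell$ and is at most $1$ at both $0$ and $1$.

The sum of $\exp(\theta/4)$ over all scores has expectation at most $K(Kn)^d$. Since $|A|\ge n/2$ with probability at least $1/2$, some such $A$ makes this sum at most $2K(Kn)^d\le(Kn)^{2d}$. Fix this $A$. Every score is then at most $s$.

**Step 3: A single convex set.** Call $e$ a *deficit* at $v$ if $0\le e\le a_v$. Each common $v$ has a deficit with

$$
a_v-e+Q_v\subseteq C_v,\qquad\|e\|_1\le s.\tag{12}
$$

To see this, let $\mu$ be the point of $\operatorname{conv}\mathcal Z_{v,\eta}$ nearest to $\mathbf 1_A$. Convexity and down-closedness give $\min\{\mu,a(\eta)\}+Q(\eta)\subseteq C_v$, where the minimum is taken by coordinates. The total shortfall from $a(\eta)$ is at most

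$$
\sum_{\ell\in A}\max\{\tfrac34-\mu_\ell,0\}\le\sum_{\ell\in A}(1-\mu_\ell)^2\le\|\mathbf 1_A-\mu\|_2^2.
$$

Averaging under $\mathbb E_v$ proves (12).

**Step 4: Induction over the levels.** We claim that each common $v$ at level $i$ has a deficit $e_v$ with

$$
a_v-e_v+\tfrac id\,Q_v\subseteq R_v,\qquad\|e_v\|_1\le s\,b^{d-i}.\tag{13}
$$

For a disjunct that is not common, the inclusion holds with $e_v=a_v$, whose norm is at most $n$.

For $i=d$, the claim is (12). Let $i<d$. In each $D\in\mathcal D_v$, the disjuncts that are not common have total weight at most $1/n$ in (11). By (12) and induction, every set intersected in (11) therefore contains

$$
a_v-e+\tfrac{i+1}d\,Q_v\qquad\text{for some deficit with }\|e\|_1\le s\,b^{d-i-1}+1\le2s\,b^{d-i-1}.\tag{14}
$$

The deficit may differ between these sets. We spend a fraction $1/d$ of the pooled capacity to obtain one deficit that serves them all.

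Call a node of depth at most $i$ *frequent* if it is pooled with $\mathbb P_v$-probability at least $1/(4d)$. Let $U$ be the set of leaves under no frequent node. Let $e_v$ equal $a_v$ on $U$ and $0$ elsewhere.

For each $\ell\notin U$, the set $Q_v$ contains $\frac{\varepsilon b^{d-i}}{4d}\mathbf 1_{\{\ell\}}$. By convexity and (10), $\frac1dQ_v$ contains every nonnegative vector supported outside $U$ with norm at most $2s\,b^{d-i-1}$. It thus contains the part outside $U$ of each deficit in (14). The part inside $U$ is at most $e_v$. Down-closedness now gives the inclusion in (13).

The set $U$ is a union of groups $L_t$ for some number $j$ of nodes $t$ at depth $i$. Neither such a node nor any of its ancestors is frequent, so it is split with $\mathbb P_v$-probability at least $1-(i+1)/(4d)\ge3/4$. Let $X$ be the number of these $j$ nodes whose bit specifies splitting, minus $j/2$. Then

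$$
\exp(j/4)\le\mathbb E_v\exp X\le\frac{\mathbb E\exp X}{\bar y_v}=\frac{\cosh(1/2)^j}{\bar y_v}\le\frac{\exp(j/8)}{\bar y_v}.
$$

Hence $j\le8\ln(1/\bar y_v)\le s$, and $\|e_v\|_1\le|U|\le s\,b^{d-i}$. This proves (13).

**Step 5: The relaxed solution.** At $v=0$ the root of $T$ is frequent, so $e_0=0$. Therefore $x=a_0=\frac34\,2^{-d}\mathbf 1_A$ lies in $R_0$. Also, $\bar z_\ell=2^{-d-1}$ for every leaf.

Consider a cut, normalized as in Step 2. Validity gives $\psi(y^\omega)\ge\varepsilon n$ when the root is pooled, and $\psi(y^\omega)\ge\sum_\ell\alpha_\ell z_\ell$ otherwise. Thus

$$
\psi(\bar y)\ge\tfrac12\varepsilon n+2^{-d-1}\sum_\ell\alpha_\ell\ \ge\ 2^{-d}\Big(\theta_\alpha(A)+\tfrac12\sum_\ell\alpha_\ell\Big)=\alpha\cdot x,
$$

where we used $\theta_\alpha(A)\le s\le\varepsilon n$. All cuts hold, and the profit is $2^{-d-2}|A|\ge2^{-d-3}n$.

*QED*

### 3.4. Partial Flattening via Basic Steps

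The matching upper bound combines two classical ideas. Distributing intersections over unions does not weaken a hull relaxation (Balas, 1985), and a formula can be made shallow by repeatedly branching on subformulas of suitable size (Brent, 1974).

*Theorem 3.* Let $G$ be a convex nested GDP with $N$ disjuncts and any number of levels, and let $d\ge1$. There is a selection-preserving reformulation $G'$ with at most $d$ levels such that

$$
\operatorname{size}(G')\le d\,4^{\,dN^{1/d}}\operatorname{size}(G),
$$

and the hull relaxation of $G'$ is contained in that of $G$ in the original variables $(x,y)$. Its algebraic constraints are copies of those of $G$. Beyond the original logic and its own selection rules, it needs only $N$ linking equations.

*Proof.* Attach an indeterminate $\sigma_v$ to each disjunct, and let

$$
\Phi_D=\sum_{v\in D}\sigma_v\prod_{D'\in\mathcal D_v}\Phi_{D'}.
$$

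The monomials of $\sigma_0\prod_{D\in\mathcal D_0}\Phi_D$ list the selections of $G$, each once. The *weight* of a disjunct is the number of disjuncts in its subtree, and weights add over sets of disjuncts. A *term* is a monomial times a product of factors $\Phi_D$, with no indeterminate used twice.

**One stage.** Let $m=N^{1/d}$ and $L\ge1$. We show that, if $D$ has weight at most $mL$, then $\Phi_D$ is a sum of at most $4^m$ terms whose factors have weight at most $L$.

Call a disjunction *heavy* if its weight exceeds $L$. In a term with a heavy factor, choose a heavy disjunction $D^*$ with no heavy disjunction nested in it. Choose $B\subseteq D^*$ to be a single disjunct of weight at least $L/2$, if there is one. Otherwise, choose $B$ with total weight in $[L/2,L]$. Write the term as the sum of two parts.

1. *A member of $B$ is selected.* The disjuncts above $D^*$ join the monomial, and their disjunctions off the path to $D^*$ become factors. If $B$ is a single disjunct, it joins the monomial and its disjunctions, none of which is heavy, become factors. Otherwise $B$ becomes a factor of weight at most $L$.
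2. *No member of $B$ is selected.* Delete $B$. Whenever a disjunction becomes empty, delete the disjunct containing it. If a factor becomes empty, the term vanishes.

In both parts, the total weight of the heavy factors falls by at least $L/2$. The branching therefore has depth at most $2m$ and yields at most $4^m$ terms.

**The new model.** Apply this stage to every top-level disjunction with $L=m^{d-1}$. Apply it to the resulting factors with $L=m^{d-2}$, and continue down to $L=1$. The final factors are single indeterminates and join their monomials.

Each term becomes a disjunct $v'$ of $G'$. Its *label* $\lambda(v')$ is the set of old disjuncts in its monomial, and it carries their constraints. The root has label $\{0\}$. Each old disjunct occurs in at most $4^{md}$ labels, and level $i$ has at most $4^{mi}(N-1)$ disjuncts. This gives the size bound.

Keep the old Boolean variables and logic, and link them to the new indicators by

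$$
y_v=\sum_{v':\,v\in\lambda(v')}y'_{v'}\qquad\forall v.\tag{15}
$$

The polynomial is unchanged, so (15) maps the selections of $G'$ bijectively to those of $G$, and corresponding selections impose the same constraints.

**Tightness.** Call a real vector indexed by disjuncts *balanced* if its entries over each $D\in\mathcal D_v$ sum to its entry at $v$. A nonzero, nonnegative balanced vector contains a selection in its support. By repeated subtraction, it is a nonnegative combination of incidence vectors of selections. The sum of all these incidence vectors is strictly positive, so they span all balanced vectors. Hence the linear map (15) sends balanced vectors of $G'$ to balanced vectors of $G$.

Given a solution $(u',y')$ of (HR) for $G'$, apply this map to $y'$ and to each coordinate of $u'$. The result satisfies the equations of (HR) for $G$, with the same $x$. Since $C'_{v'}\subseteq C_v$ whenever $v\in\lambda(v')$, convexity gives $u_v\in y_vC_v$.

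*QED*

Let $\beta_d(N)$ be the least factor with the following property. Every linear nested GDP $G$ with at most $N$ disjuncts has a linear reformulation with at most $d$ levels, no auxiliary continuous variables, and size at most $\beta_d(N)\operatorname{size}(G)$, whose hull relaxation is at least as tight in $x$.

*Corollary.* For each fixed $d\ge1$,

$$
\beta_d(N)=2^{\Theta(N^{1/d})},
$$

and the lower bound is attained by models with $d+1$ levels. If $d$ depends on $N$, then $\beta_d(N)$ is polynomially bounded if and only if $d=\Omega(\log N)$.

*Proof.* Theorem 3 gives the upper bound for fixed $d$. Applied with $\lceil c\log_2N\rceil$ levels, it gives a polynomial bound for every constant $c>0$.

For the lower bound with fixed $d$, apply Theorem 1 with $h=d$, $b=\lfloor(N/4)^{1/d}\rfloor$, $q=\lfloor b/2\rfloor$, and $p=rb$. The size of *POOL* is $O(np)$, which is polynomial in $N$. Since $\binom bq\ge2^b/(b+1)$, every equally tight reformulation has size at least $2^b/(2n(b+1))$.

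Finally, suppose that $d/\log N\to0$ along a subsequence. Take $b=3$, $q=2$, $h=\lfloor\log_3(N/4)\rfloor$, $k=0$, and $p=4n$. Then $\varphi(g)=2^g-1$ and $E\le2^h\le n$, so $2^{p/r}=4^n\ge3^E$. Theorem 1 gives $\beta_d(N)=\Omega(3^E/n^3)$. By convexity, $E\ge d(2^{h/d-1}-1)$. Thus $E/h\to\infty$, and the bound is superpolynomial.

*QED*

For fixed $d$, the same lower bound holds when any prescribed number $k=N^{O(1)}$ of auxiliary continuous variables is allowed, because $p=rb$ remains polynomial in $N$. The dimension of the hard model then grows with $k$.

## 4. Examples

### 4.1. A Two-level Trading Model

Take *POOL* with $h=1$, $b=60$ sites, and $p=120$ materials. The nested model has 123 disjuncts and fewer than 30,000 inequalities, and its relaxation gives the optimal value of every $f_A$. Apply Theorem 1 with $d=1$, $k=0$, and $q=30$. Any single-level linear reformulation in the same continuous variables that gives the same bounds has size at least

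$$
\binom{60}{30}\Big/120>9\times10^{14}.
$$

### 4.2. Basic Steps in the Shared Capacity Model

In *CAP* with $h=d$, divide the children of each node $t$ of height one into $\lceil b/g\rceil$ groups of at most $g$ products. Replace $D_t$ by one disjunction per group. This disjunction consists of the pooled disjunct of $t$ and one disjunct for each installation pattern in the group. Link the new indicators to the original ones by equations of the form (15), separately for each group.

The result has $d$ levels and $O(n2^g)$ disjuncts. Each group satisfies (9) with the sum restricted to that group. The induction that proves (9) then bounds the relaxed profit by $\lceil b/g\rceil\,\varepsilon n$.

For an integer $2\le\rho\le b$, the choice $g=\lceil b/(\rho-1)\rceil$ gives a ratio below $\rho$ with $n\,2^{O(b/\rho)}$ disjuncts. The exponent $b/\rho$ in Theorem 2 is therefore optimal up to a factor depending only on $d$.

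### 4.3. The Role of the Assumptions

Theorem 1 must limit the auxiliary continuous variables. If all the copies $u_v$ are admitted as model variables, the nested hull reformulation can itself be written with global constraints. The theorem must also restrict the form of the constraints, since a single arbitrary convex constraint can describe the convex hull of the feasible points $x$.

Theorem 2 must require that selections be preserved. Start from the Equivalent Single-Level GDP, and add for each continuous variable a disjunction that divides its range into intervals of length at most $\delta$. As logic constraints, take a description of the convex hull of the feasible binary vectors. In any relaxed solution, $y$ is then a convex combination of feasible binary vectors. The same combination of corresponding feasible points is within $\delta$ of $x$ in every coordinate. The number of disjuncts is polynomial in the size of the model, the variable ranges, and $1/\delta$, although the logic may be very large.

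## 5. Conclusions

The hull relaxation of a nested GDP was known to be at least as tight as that of its standard single-level equivalent. This paper shows that the advantage cannot in general be recovered by a better linear model with fewer levels, whatever Boolean variables, logic constraints, and cuts are added, unless its size grows exponentially. For fixed $d$, the worst-case cost of using only $d$ levels is a factor $2^{\Theta(N^{1/d})}$. Logarithmically many levels are necessary and sufficient for a polynomial factor. For selection-preserving reformulations, including those obtained by basic steps, smaller models can overestimate the optimum by an arbitrarily large factor.

These are worst-case statements about relaxations and do not predict solution times on particular instances. It remains open how the constant in the exponent depends on $d$, and how many auxiliary continuous variables are needed to replace one level at polynomial cost.
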